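# WHEN TO SWITCH: COLLECTION SCHEDULES AS ELECTRICAL NETWORKS IN INTERACTIVE IMITATION LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interactive imitation learning shares control between an expert and a learner, but there has been no general account of what a sharing schedule is worth for the return of the learned policy. We give one for learning from episode outcomes, assuming only that some policy in a class $\Pi$ induces the expert's transitions. A schedule defines an electrical network on the subsets of the $H$ steps, with an effective resistance $\mathcal R$ between the all-expert and all-learner episodes. When the number $A$ of actions is large, coming within $\epsilon$ of the expert's return takes $A\mathcal R\log|\Pi|/\epsilon^2$ episodes in the worst case, up to a factor $O(\log A)$. A single hand-over, as in AggreVaTe, has resistance $H^2$. The unique optimal design has resistance $(4+o(1))H$ and aggregates exactly the uniform path-average occupancy. Per-step mixing matches it asymptotically and attains the minimax rate, which is linear in $H$. For every $A\ge2$, the complexity with $m$ switches per episode is $\widetilde\Theta(AH^2\log|\Pi|/(m\epsilon^2))$, and mixing schedules that skip a fixed interval of the path need exponentially many episodes.

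## 1 INTRODUCTION

Interactive imitation learning lets an expert and a learner share control of the training episodes. DAgger tosses a coin at every step to decide who acts (Ross et al., 2011), while the standard methods that learn from costs hand over control once per episode (Ross & Bagnell, 2014). Their analyses give little reason to prefer the coin, since mixing contributes only an error term to DAgger's guarantee. Anonymous (2026) showed that a schedule of coin biases is a quadrature rule for the occupancy averaged along the expert–learner path. That work adopts the uniform average as a design choice, keeps the learner frozen in its theory, and does not bound return. We ask how many episodes a given way of sharing control needs to produce a policy as good as the expert, and which way needs the fewest.

We study this question when the expert's behaviour can be reproduced but its actions cannot simply be copied. Its commands may be unrecorded, may belong to another action space, or may differ from equivalent commands that the learner can represent. The learner then relies on the outcomes of episodes in which it takes some of the steps. We allow retraining after every episode, trajectory data and general state spaces, and we use no value-function class.

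The return gap between expert and learner is a sum of one-step differences along any sequence of control patterns leading from one to the other. An episode carries information about every step the learner took in it. A schedule therefore determines how precisely each difference is measured, and these precisions combine like conductances. We show that the resulting effective resistance governs learning. The electrical current gives the weights of a dataset-aggregation algorithm, and the electrical potential gives a family of environments on which no algorithm does substantially better.

Computing the resistance answers the design question. A hand-over measures one useful difference per episode, a limitation pointed out by Ross & Bagnell (2014). Per-step mixing measures order $H$ of them at once and saves a factor $H$ in episodes. No adaptive or state-gated rule improves this dependence on $H$, and attaining it requires nearly $H$ switches per episode.

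**Contributions.** We prove a return guarantee for every collection design of finite resistance (Theorem 4) and a matching lower bound for large action sets (Theorem 6). We identify the optimal design and derive the uniform path average from it (Proposition 2 and Theorem 3). For every number of actions, we determine the cost of limited switching up to logarithms (Theorem 7) and show that no fixed interval of the mixture path can be omitted (Theorem 9). The upper bound extends to unknown rewards (Corollary 10).

## 2 Related Work

**Imitation with costs.** AggreVaTe and no-regret policy iteration (NRPI) are the closest earlier methods (Ross & Bagnell, 2014). They bound the return gap by $H$ times the regret of a learner that receives one example per episode. Combined with a standard contextual-bandit algorithm, this gives $O(AH^2\log|\Pi|/\epsilon^2)$ episodes in our setting, the best earlier rate we know. AggreVaTeD uses every step but needs the expert's cost-to-go there (Sun et al., 2017). SEARN and SMILe move gradually through stochastic mixtures (Daumé III et al., 2009; Ross & Bagnell, 2010). Jump-start learning uses one hand-over (Uchendu et al., 2023), and Affinita et al. (2026) alternate control in blocks. We know of no earlier lower bound that ranks general switching designs.

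**Other forms of feedback.** If expert actions are observed and the expert itself lies in $\Pi$, behavioural cloning has horizon-free guarantees for normalised returns (Foster et al., 2024). Viano et al. (2026) replace that assumption with realisability of the expert's value function, still using action labels. Sun et al. (2019) learn without action labels, given a class containing the expert's values. Swamy et al. (2023) combine expert roll-ins with a reward class.

**Path integrals and networks.** Our weights for exchangeable designs are the Shapley weights, and their integral form is due to Owen (1972). Aguilera et al. (2010) relate Shapley values to electrical flows, and Belovs (2012) uses flow energies on subset lattices to bound quantum query complexity. Gelman & Meng (1998) optimise the sampling density along a path. Our algorithm combines EXP4 (Auer et al., 2002) with a likelihood-ratio estimator (Williams, 1992). The lower bounds hide latent states behind random observations, a standard device (e.g. Sekhari et al., 2021).

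## 3 Return Along an Expert–Learner Path

Fix a horizon $H\ge2$ and an action set $\mathcal A$ of size $A\ge2$. States lie in a standard Borel space $\mathcal S$ and record their step index. An instance has an initial law, a transition kernel $P(\cdot\mid s,a)$, an expert kernel $P^\star(\cdot\mid s)$, and a terminal reward $r(s_{H+1})\in[0,1]$. Rewards that depend on the whole state sequence are covered by appending the history to the state. A policy $\pi$ has kernel $P_\pi$ and expected reward $J(\pi)$, and $J^\star$ is the expert's expected reward.

The algorithm knows $\mathcal S,\mathcal A,H$ and a class $\Pi$ of at most $N$ possibly stochastic policies, where $N\ge2$. It observes all states, its own actions and the reward. Our one assumption, dropped in Section 5.1, is *kernel realisability*:

$$\text{(KR)}\qquad P_{\pi^\circ}=P^\star\quad\text{for some }\pi^\circ\in\Pi.$$

A *pattern* $L\subseteq[H]$ is the set of steps at which the learner acts, with the expert acting elsewhere. A *switch* is a pair of consecutive steps with different controllers. A *design* is a distribution $q$ on patterns. We write $\mathcal Q_m$ for the designs supported on patterns with at most $m$ switches, so $\mathcal Q_H$ contains every design.

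**Per-step mixing (PM).** A schedule measure $\nu$ on $[0,1]$ draws an expert probability $\alpha$ once per episode and then tosses independent coins. Its design is

$$q_\nu(L)=\int(1-\alpha)^{|L|}\alpha^{H-|L|}\,\nu(\mathrm d\alpha).\tag{1}$$

For a learner $\hat\pi$, let $\rho_\alpha$ and $V_\alpha$ be the normalised $H$-step occupancy and the value function of the kernel $(1-\alpha)P_{\hat\pi}+\alpha P^\star$. The path average is $\bar\rho=\int_0^1\rho_\alpha\,\mathrm d\alpha$.

Let $\mathcal Q$ be a nonempty compact convex set of designs. Before each of $n$ episodes, a *$\mathcal Q$-algorithm* chooses $q\in\mathcal Q$ from its past data and draws $L\sim q$. Its actions may depend on $L$ and on everything it has seen. When $\mathcal Q=\mathcal Q_m$, it may instead gate control on the observed states, using at most $m$ switches. It outputs any rule that acts without the expert, possibly randomised, history-dependent or outside $\Pi$. The minimax gap is

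$$\mathfrak M_n(\mathcal Q):=\inf_{\mathcal Q\text{-algorithms}}\ \sup_{\text{(KR) instances},\,|\Pi|\le N}\mathbb E\big[J^\star-J(\text{output})\big].\tag{2}$$

## 4 Collection Schedules as Electrical Networks

For a function $\Phi$ on patterns and $h\in L$, put $\nabla_h\Phi(L):=\Phi(L)-\Phi(L\setminus\{h\})$. Real weights $\omega_h(L)$ are *exact* for $q$ if

$$\mathbb E_{L\sim q}\sum_{h\in L}\omega_h(L)\nabla_h\Phi(L)=\Phi([H])-\Phi(\emptyset)\quad\text{for every }\Phi.\tag{3}$$

Exact weights are a quadrature rule for the gap between the endpoints. Their energy and width are

$$E:=\mathbb E_{L\sim q}\sum_{h\in L}\omega_h(L)^2,\qquad W:=\max_{L:\,q(L)>0}\sum_{h\in L}|\omega_h(L)|.\tag{4}$$

The *resistance* $\mathcal R(q)$ is the least energy of exact weights, or $\infty$ if there are none. Set $\mathcal R(\mathcal Q):=\inf_{q\in\mathcal Q}\mathcal R(q)$.

To see the network, join $L$ to each $L\setminus\{h\}$ by an edge of conductance $q(L)$. Equation (3) says that $q(L)\omega_h(L)$ is a unit flow from $[H]$ to $\emptyset$, so $\mathcal R(q)$ is the usual effective resistance. Let $\mathcal U$ be the set of $[0,1]$-valued functions on patterns with $U(\emptyset)=0$ and $U([H])=1$. Define $\mathcal D_q(U):=\mathbb E_{L\sim q}\sum_{h\in L}(\nabla_hU(L))^2$.

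**Proposition 1** (Flows and potentials). *For every design, $1/\mathcal R(q)=\min_{U\in\mathcal U}\mathcal D_q(U)$. If $\mathcal R(q)<\infty$, some exact weights have $E=\mathcal R(q)$ and $W\le H\mathcal R(q)$. The infimum $\mathcal R(\mathcal Q)$ is attained, and a single $U\in\mathcal U$ satisfies $\mathcal D_q(U)\le1/\mathcal R(\mathcal Q)$ for all $q\in\mathcal Q$.*

The first claim is the classical Thomson–Dirichlet duality (Lyons & Peres, 2016). The last lets one family of environments defeat every adaptive choice of design.

Call $q$ *exchangeable* if $q(L)$ depends only on $|L|$, and write $b_j:=\Pr_q(|L|=j)$. Every PM design is exchangeable.

**Proposition 2** (Exchangeable designs target the path average). *An exchangeable design has*

$$\mathcal R(q)=\sum_{j=1}^H\frac1{j\,b_j}.\tag{5}$$

*If this is finite, it is attained by $\omega_h(L)=1/(|L|\,b_{|L|})$. With these weights, for every learner $\hat\pi$ and bounded measurable $f$,*

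$$\mathbb E\sum_{h\in L}\omega_h(L)f(s_h)=H\,\mathbb E_{s\sim\bar\rho}f(s).\tag{6}$$

The schedule thus affects the variance of the optimally weighted data, while their target is always the uniform path average.

**Theorem 3** (Resistance of the main designs). *Let $Z_H:=\sum_{j=1}^Hj^{-1/2}$, so that $H\le Z_H^2\le4H$ and $Z_H^2=4H-O(\sqrt H)$.*

(i) *The least resistance of any design is $Z_H^2$. The unique minimiser is exchangeable, with $b_j=j^{-1/2}/Z_H$ for $j\ge1$.*

(ii) *Let $\nu^\circ$ make $\sqrt{1-\alpha}$ uniform on $[0,1]$. The weights of Proposition 2 for $q_{\nu^\circ}$ have $E<4H+2$ and $W=2H+1$.*

(iii) *The least resistance of a design supported on prefixes of $[H]$ is $H^2$. The same holds for suffixes.*

(iv) *For $1\le m\le H$, $\mathcal R(\mathcal Q_m)\ge\lfloor H/2\rfloor^2/m$. Some design in $\mathcal Q_m$ has exact weights with $E\le12H^2/m$ and $W\le4H$.*

Part (i) optimises over all distributions on the $2^H$ patterns, so the path average emerges without being assumed. Part (ii) shows that independent coins are optimal up to a factor $1+O(H^{-1/2})$.

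Table 1: **Resistance of collection schedules.** The entries follow from (5) and Theorem 3.

| Schedule | Design | Resistance |
|---|---|---|
| Endpoint mixtures only | $\nu$ supported on $\{0,1\}$ | $\infty$ |
| One midpoint node | $\nu=\delta_{1/2}$ | at least $2^H/H$ |
| AggreVaTe with learner roll-in; NRPI | uniform nonempty prefix; suffix | $H^2$ |
| At most $m$ switches | best in $\mathcal Q_m$ | $\Theta(H^2/m)$ |
| Uniform $\alpha$; Gauss–Legendre with over $H/2$ nodes | $b_j=1/(H+1)$ | $(H+1)\sum_{j=1}^H1/j$ |
| Uniform $\sqrt{1-\alpha}$ | $\nu^\circ$ | below $4H+2$ |
| Optimal | $b_j\propto j^{-1/2}$ | $4H-O(\sqrt H)$ |

## 5 What Resistance Predicts

We first turn exact weights into a learning algorithm, then prove matching lower bounds, and finally remove the need to observe rewards.

### 5.1 Return under retraining

Fix a design $q$ with exact weights $\omega$, and let $p_1$ be uniform on $\Pi$. In episode $t=1,\dots,n$:

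1. Set $\hat\pi_t(a\mid s):=\sum_\pi p_t(\pi)\pi(a\mid s)$. Draw $L\sim q$, run $\hat\pi_t$ on $L$ and the expert elsewhere, and observe $r$.
2. Score each $\pi\in\Pi$ by
$$Y_t(\pi):=\sum_{h\in L}\omega_h(L)\big(r-\mathbf 1\{\omega_h(L)>0\}\big)\left(\frac{\pi(a_h\mid s_h)}{\hat\pi_t(a_h\mid s_h)}-1\right).\tag{7}$$
3. Retrain on the aggregated data by setting $p_{t+1}(\pi)\propto\exp\big(\eta\sum_{i\le t}Y_i(\pi)\big)$.

The output is $\hat\pi_t$ for a uniformly random $t$. We take $\eta:=\min\{1/W,\sqrt{\log N/(nAE)}\}$.

Let $F_{\hat\pi}(L)$ be the expected reward under pattern $L$ with learner $\hat\pi$. Let $F_{\hat\pi}(L;h,\pi)$ be the same quantity with $\pi$ acting at step $h$. The approximation error of $\pi$ is the weighted cost of letting it replace one expert step:

$$\mathrm{Apx}(\pi;\hat\pi):=\mathbb E_{L\sim q}\sum_{h\in L}\omega_h(L)\big[F_{\hat\pi}(L\setminus\{h\})-F_{\hat\pi}(L;h,\pi)\big].\tag{8}$$

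**Theorem 4** (Return guarantee). *For every instance, with or without* (KR), *and every $\pi\in\Pi$,*

$$\frac1n\sum_{t=1}^n\mathbb E\big[J^\star-J(\hat\pi_t)\big]\le\frac1n\sum_{t=1}^n\mathbb E\,\mathrm{Apx}(\pi;\hat\pi_t)+2\sqrt{\frac{AE\log N}n}+\frac{W\log N}n.\tag{9}$$

*Under* (KR), *the first term on the right vanishes for $\pi=\pi^\circ$. The bound also holds if each episode's reward function is chosen from the past, with the $t$-th summands evaluated under that reward.*

The expert need not be optimal or able to recover from errors. For exchangeable designs, the approximation error is an integral along the current learner's path.

**Proposition 5** (Approximation error on the path). *For the weights of Proposition 2,*

$$\mathrm{Apx}(\pi;\hat\pi)=H\int_0^1\mathbb E_{\rho_\alpha}\big[(P^\star-P_\pi)V_\alpha\big]\,\mathrm d\alpha\le H\,\mathbb E_{s\sim\bar\rho}\,d_{\mathrm{TV}}\big(P^\star(\cdot\mid s),P_\pi(\cdot\mid s)\big).\tag{10}$$

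*If $\chi^2(P_\pi(\cdot\mid s)\,\|\,P^\star(\cdot\mid s))\le\zeta^2$ for all $s$, then $\mathrm{Apx}(\pi;\hat\pi)\le\zeta\sqrt H$.*

Equations (9) and (10) bound the return gap of the retrained learner in terms of the best path-average imitation error in the class.

### 5.2 Resistance determines the sample complexity

**Theorem 6** (Characterisation). *Let $\mathcal Q$ be any compact convex set of designs with $\mathcal R:=\mathcal R(\mathcal Q)<\infty$. If $A\ge H^2\mathcal R$ and $N\ge A^2$, then for every $n\ge1$,*

$$\frac1{120}\min\left\{1,\sqrt{\frac{A\mathcal R\log N}{n\log A}}\right\}\le\mathfrak M_n(\mathcal Q)\le3\sqrt{\frac{A\mathcal R\log N}n}.\tag{11}$$

Taking $\mathcal Q=\{q\}$ gives the sample complexity of a single schedule. For a node–weight design $\nu$, it is computed from (1) and (5). The lower bound holds however the algorithm explores or processes its data, and already for finite MDPs with a deterministic optimal expert. In these MDPs, the loss of an episode is proportional to the electrical potential of the set of steps at which the learner erred.

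### 5.3 Switching hierarchy

The main comparisons hold without any condition on the number of actions.

**Theorem 7** (Minimax rate and limited switching). *Let $A\ge2$ and $n\ge1$.*

(i) *Under* (KR), *the algorithm with design $q_{\nu^\circ}$ has expected gap at most $6\sqrt{AH\log N/n}$. Conversely, if $N\ge A^H$,*

$$\mathfrak M_n(\mathcal Q_H)\ge\frac1{43}\min\left\{1,\sqrt{\frac{AH\log N}{n\log A}}\right\}.\tag{12}$$

(ii) *There is an absolute constant $c>0$ such that, for $1\le m\le H$ and $N\ge(AH)^4$,*

$$c\min\left\{1,\frac1{\log(2H/m)}\sqrt{\frac{AH^2\log N}{mn\log(AH)}}\right\}\le\mathfrak M_n(\mathcal Q_m)\le9\sqrt{\frac{AH^2\log N}{mn}}.\tag{13}$$

For fixed $A$, part (i) is tight up to a constant. At $m=1$, part (ii) shows that the quadratic horizon dependence of hand-over methods is forced by how they collect data. At $m=H$, it shows that the linear dependence persists, up to logarithms, for classes of polynomial size.

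**Proposition 8** (Action labels do not improve the rate). *Let $A\ge4$. Suppose the expert acts in $\mathcal A$ and, during training, reveals its action at every visited state before the learner chooses. Then (12) still holds with $\lfloor A/2\rfloor$ in place of $A$.*

Under (KR), per-step mixing is therefore also minimax optimal, up to the same factor, in the usual interactive protocol with labels and rewards.

### 5.4 Omitting part of the path

**Theorem 9** (The whole path is needed). *Let $A\ge2$, $N\ge A^H$ and $0\le z<z+\ell\le1$, with $H\ell^2\ge8$. Let $\mathcal Q$ consist of the designs $q_\nu$ for which $\nu$ gives no mass to $\{\alpha:z<\sqrt{1-\alpha}<z+\ell\}$. Then $\mathfrak M_n(\mathcal Q)\ge1/30$ whenever $n\le\frac12e^{H\ell^2/8}$.*

Endpoint schedules have $\ell=1$. Geometric schedules with nodes $1,p,p^2,\dots$ have $\ell=\sqrt{1-p}$. For fixed $p$, both need exponentially many episodes to learn from outcomes, however the learner is retrained.

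### 5.5 Unknown rewards

**Corollary 10** (Imitation from observation). *Assume* (KR), *and let $\mathcal F$ be a known finite class of $[0,1]$-valued functions of the state sequence. From $3n$ episodes, without expert actions or rewards, one can compute an episode-level mixture of policies $\bar\pi$ with*

$$\mathbb E\max_{f\in\mathcal F}\big(\mathbb E^\star f-\mathbb E^{\bar\pi}f\big)\le6\sqrt{\frac{AH\log N}n}+2\sqrt{\frac{2\log|\mathcal F|}n}.\tag{14}$$

The class $\mathcal F$ need not contain a value function. With $d$ states, take the $2^d$ functions that measure the fraction of time spent in a set of states. The left side of (14) is then the expected total-variation distance between the expert's occupancy and that of the learned policy.

## 6 Conclusion and Limitations

When a learner imitates from outcomes, effective resistance measures the cost of its collection schedule. Per-step mixing over the whole path saves a factor $H$ over a single hand-over and attains the minimax dependence on the horizon. Its optimal weights produce the uniform path average, which gives that target a justification in terms of return.

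The characterisation of arbitrary designs requires many actions and leaves a factor $\log A$. With few actions, a learner can reproduce expert steps by guessing, and we prove lower bounds only for the families in Theorems 7 and 9. Our guarantees hold in expectation. The algorithm takes time linear in $|\Pi|$ per episode, although its update factorises over states for tabular classes. Without (KR), its approximation error differs from AggreVaTe's, and we do not claim that it is smaller. The lower bounds do not apply when labels are observed and the expert itself belongs to $\Pi$. We report no experiments.

## A Proofs and Technical Details

We treat the network calculations first, then the algorithm, and then the lower bounds, which all follow from one lemma.

### A.1 Flows and potentials

*Proof of Proposition 1.* Write $\langle\omega,\omega'\rangle:=\mathbb E_q\sum_{h\in L}\omega_h(L)\omega'_h(L)$. Let $U$ minimise $\mathcal D_q$ on the compact set $\mathcal U$, with value $D$. By Cauchy–Schwarz, exact weights satisfy $1=\langle\omega,\nabla U\rangle^2\le ED$. Thus $\mathcal R(q)\ge1/D$, and there are no exact weights if $D=0$.

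Suppose $D>0$. Clipping a function to $[0,1]$ does not increase $\mathcal D_q$, so $U$ is a minimiser among all real functions with its endpoint values. Hence $\langle\nabla U,\nabla\Phi_0\rangle=0$ whenever $\Phi_0$ vanishes at $\emptyset$ and $[H]$. For arbitrary $\Phi$, apply this to

$$\Phi_0=\Phi-\Phi(\emptyset)-\big(\Phi([H])-\Phi(\emptyset)\big)U.$$

It follows that $\omega=\nabla U/D$ is exact. Its energy is $1/D$, and its width is at most $H/D$.

Finally, $\mathcal D_q(U)$ is continuous, linear in $q$ and convex in $U$, and both domains are compact and convex. The minimax theorem gives $\max_q\min_U\mathcal D_q(U)=\min_U\max_q\mathcal D_q(U)$, with both extrema attained. The left side is $1/\mathcal R(\mathcal Q)$. □

### A.2 Exchangeable designs

*Proof of Proposition 2.* If $b_j=0$ for some $j\ge1$, the function $U(L)=\mathbf 1\{|L|\ge j\}$ has $\mathcal D_q(U)=0$, and both sides of (5) are infinite.

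Otherwise let $R$ be the sum in (5), and let $\bar\Phi_j$ be the average of $\Phi$ over sets of size $j$. Deleting a uniform element of a uniform $j$-set gives a uniform $(j-1)$-set. For the stated weights, the left side of (3) is therefore $\sum_j(\bar\Phi_j-\bar\Phi_{j-1})$. So they are exact, and their energy is $R$. The potential $U(L)=R^{-1}\sum_{j=1}^{|L|}1/(jb_j)$ has $\mathcal D_q(U)=1/R$, which proves optimality.

For $h\in L$ and $|L|=j$,

$$q(L)\omega_h(L)=\frac1{j\binom Hj}=\int_0^1(1-\alpha)^{j-1}\alpha^{H-j}\,\mathrm d\alpha.\tag{15}$$

The integrand is the probability that PM at $\alpha$ gives the learner exactly $L\setminus\{h\}$ among the steps other than $h$. The law of $s_h$ does not depend on who acts at step $h$. Summing over $L\ni h$ and then over $h$ gives (6). □

### A.3 Resistance of the main designs

*Proof of Theorem 3.* The estimates on $Z_H$ follow from $Z_H\ge\sqrt H$ and $2\sqrt{H+1}-2\le Z_H\le2\sqrt H$.

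**(i)** Take $U(L)=Z_H^{-1}\sum_{j=1}^{|L|}j^{-1/2}$. Every design has $\mathcal D_q(U)=(1-q(\emptyset))/Z_H^2$, so $\mathcal R(q)\ge Z_H^2$. By (5), the stated design attains this value, with weights $Z_H/\sqrt{|L|}$ and width $Z_H\sqrt H\le2H$.

Now let $q$ be any minimiser, with optimal weights $\omega$. Equality in $1=\langle\omega,\nabla U\rangle^2\le E\,\mathcal D_q(U)$ forces $q(\emptyset)=0$ and $\omega_h(L)=Z_H/\sqrt{|L|}$ on the support of $q$. Applying (3) to indicators of single patterns gives

$$q([H])=\frac1{Z_H\sqrt H},\qquad \sqrt{|L|}\,q(L)=\sum_{h\notin L}\frac{q(L\cup\{h\})}{\sqrt{|L|+1}}\quad(0<|L|<H).$$

These equations determine $q$ by downward induction on $|L|$.

**(ii)** Put $c_j:=j!/\Gamma(j+\frac12)$. This sequence increases and satisfies $c_j/j=2(c_j-c_{j-1})$. The beta integral gives

$$b_j=\binom Hj\int_0^1v^{2j}(1-v^2)^{H-j}\,\mathrm dv=\frac{c_H}{(2H+1)c_j}.$$

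The sum (5) telescopes to $(4H+2)(1-c_0/c_H)$, and $W=\max_{j\ge1}1/b_j=2H+1$.

**(iii)** Choose a nonempty prefix uniformly, and put weight $H$ on its last step and zero on the others. These weights are exact by telescoping and have energy $H^2$. Conversely, take $U(L)=\max L/H$ with $U(\emptyset)=0$. Every design on prefixes has $\mathcal D_q(U)\le H^{-2}$. Reversing the order of the steps handles suffixes.

**(iv)** Let $U(L)$ be the fraction of the $\lfloor H/2\rfloor$ pairs $\{2i-1,2i\}$ that meet $L$. Then $\nabla_hU(L)\ne0$ only if $h$ is the sole member of $L$ in its pair, and such a pair is a switch. Hence $\mathcal D_q(U)\le m/\lfloor H/2\rfloor^2$ on $\mathcal Q_m$.

For the construction, let $k$ be the largest odd integer at most $m$. Divide $[H]$ into $G=\lceil H/k\rceil\le3H/m$ consecutive nonempty windows of lengths $k_g\le k$. Choose a window uniformly. Give all earlier steps to the learner and all later steps to the expert. Inside the window, use the design from (i) with its weights multiplied by $G$, and give all other steps weight zero. That design never chooses the empty set, so the pattern determines the window.

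The weights are exact by telescoping over windows. They satisfy $E\le G\sum_g4k_g\le12H^2/m$ and $W\le2kG\le4H$. To count switches, add a learner step at time $0$ and an expert step at time $H+1$. The padded pattern has an odd number of switches, at most $k+1$, and hence at most $k$. □

### A.4 Return under retraining

*Proof of Theorem 4.* Condition on the episodes before $t$, and write $F=F_{\hat\pi_t}$ and $w_h=\pi(a_h\mid s_h)/\hat\pi_t(a_h\mid s_h)$. Since $p_t(\pi)>0$, every action used by $\pi$ has positive probability under $\hat\pi_t$. Given $L$, we therefore have $\mathbb Ew_h=1$ and $\mathbb E[rw_h]=F(L;h,\pi)$ for $h\in L$. Applying (3) to $F$ yields

$$\mathbb EY_t(\pi)=\mathbb E_q\sum_{h\in L}\omega_h(L)\big[F(L;h,\pi)-F(L)\big]=J^\star-J(\hat\pi_t)-\mathrm{Apx}(\pi;\hat\pi_t).\tag{16}$$

Let $\omega_h^\pm\ge0$ be the positive and negative parts of $\omega_h(L)$, and put $M_\pm=\sum_{h\in L}\omega_h^\pm(w_h-1)$. Then

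$$Y_t(\pi)=-(1-r)M_+-rM_-.$$

Since $w_h\ge0$, we get $Y_t(\pi)\le W$. Convexity gives $Y_t(\pi)^2\le M_+^2+M_-^2$. Given $L$, the variables $w_h-1$ are martingale differences, so they are orthogonal. Also,

$$\sum_\pi p_t(\pi)\,\mathbb E[(w_h-1)^2\mid s_h]\le\sum_{a:\,\hat\pi_t(a\mid s_h)>0}\frac{\sum_\pi p_t(\pi)\pi(a\mid s_h)^2}{\hat\pi_t(a\mid s_h)}\le A.$$

Consequently,

$$\mathbb E\sum_\pi p_t(\pi)Y_t(\pi)^2\le AE.\tag{17}$$

By the definition of $\hat\pi_t$, every episode has $\sum_\pi p_t(\pi)Y_t(\pi)=0$. Moreover $\eta Y_t\le1$, and $e^x\le1+x+x^2$ for $x\le1$. Thus, for each $\pi$,

$$\begin{aligned}\log N\ge\log\frac{p_{n+1}(\pi)}{p_1(\pi)}&=\eta\sum_tY_t(\pi)-\sum_t\log\sum_{\pi'}p_t(\pi')e^{\eta Y_t(\pi')}\\&\ge\eta\sum_tY_t(\pi)-\eta^2\sum_t\sum_{\pi'}p_t(\pi')Y_t(\pi')^2.\end{aligned}$$

Taking expectations and using (17),

$$\sum_t\mathbb EY_t(\pi)\le\frac{\log N}\eta+\eta nAE\le2\sqrt{nAE\log N}+W\log N.$$

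With (16), this proves (9). Under (KR), $F(L;h,\pi^\circ)=F(L\setminus\{h\})$, so the approximation error vanishes. The reward function entered only after conditioning on the past, so it may vary as stated. □

**Upper bounds in Theorems 6 and 7.** In each case below we may assume $x\le1$, since the gap is at most one.

- For Theorem 6, put $x=A\mathcal R\log N/n$. Proposition 1 gives $W\le H\mathcal R\le A\mathcal R$, so (9) is at most $2\sqrt x+x\le3\sqrt x$.
- For Theorem 7(i), put $x=AH\log N/n$. Theorem 3(ii) gives $E\le5H$ and $W\le5H/2$, so (9) is at most $2\sqrt{5x}+5x/4\le6\sqrt x$.
- For Theorem 7(ii), put $x=AH^2\log N/(mn)$. Theorem 3(iv) bounds (9) by $2\sqrt{12x}+2x\le9\sqrt x$.

*Proof of Proposition 5.* Substitute (15) into (8). When the steps other than $h$ follow PM at $\alpha$, the mean of the bracket in (8) is $\mathbb E[(P^\star-P_\pi)V_\alpha(s_h)]$. Summing over $h$ gives the identity in (10), and $0\le V_\alpha\le1$ gives the inequality.

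For the last claim, run PM at $\alpha>0$ and set

$$X_h:=\frac{\mathbf 1\{h\notin L\}}\alpha\left(1-\frac{\mathrm dP_\pi(\cdot\mid s_h)}{\mathrm dP^\star(\cdot\mid s_h)}(s_{h+1})\right).$$

These are martingale differences with $\mathbb EX_h^2\le\zeta^2/\alpha$ and $\mathbb E[rX_h]=\mathbb E[(P^\star-P_\pi)V_\alpha(s_h)]$. By Cauchy–Schwarz,

$$H\,\mathbb E_{\rho_\alpha}\big[(P^\star-P_\pi)V_\alpha\big]=\mathbb E\Big[(r-\tfrac12)\sum_hX_h\Big]\le\frac\zeta2\sqrt{\frac H\alpha}.$$

Integrating over $\alpha$ gives $\zeta\sqrt H$. □

### A.5 From potentials to hard instances

The *record* of an episode is $x\in(\mathcal A\cup\{\star\})^H$, where $x_h$ is the learner's action, or $\star$ if the expert acts. Its pattern is $L(x)=\{h:x_h\ne\star\}$.

**Lemma 1** (Low variance implies hardness). *Partition $[H]$ into $I_1,\dots,I_G$. For each $g$, let $U_g:2^{I_g}\to[0,1]$ vanish at $\emptyset$, and let $\vartheta^g$ be a random vector in $\mathcal A^{I_g}$ with at most $B$ possible values, where $B\ge2$. Put*

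$$u_g(x,\vartheta):=U_g\big(\{h\in I_g:x_h\notin\{\star,\vartheta_h\}\}\big).$$

*Suppose $N\ge B^G$, $\sigma>0$ and, for every $g$:*

(a) *$\mathbb E\,u_g(x,\vartheta^g)\ge\frac12$ for all $x\in\mathcal A^H$;*

(b) *$\mathbb E_{L\sim q}\max_{x:L(x)=L}\operatorname{Var}u_g(x,\vartheta^g)\le\sigma^2$ for all $q\in\mathcal Q$.*

*Then*

$$\mathfrak M_n(\mathcal Q)\ge\frac1{30}\min\left\{1,\sqrt{\frac{G\log N}{2n\sigma^2\log B}}\right\}.\tag{18}$$

*Proof.* Set $K:=\lfloor\log N/(G\log B)\rfloor\ge\log N/(2G\log B)$ and $\Delta:=\frac17\min\{1,(G/\sigma)\sqrt{K/n}\}$. We bound the average gap over a random instance.

**The instances.** For each context $k\in[K]$ and each $g$, draw $(\theta_{k,h})_{h\in I_g}$ independently with the law of $\vartheta^g$. Let $M$ be a large multiple of $2^H$. Independently for each $h$, draw $\phi_h:[M]\to2^{[H]}$ uniformly among maps whose fibres have equal size.

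A state at step $h\le H$ is $(k,h,y)$, and its tag $y\in[M]$ encodes the set $\phi_h(y)$ of mistakes made so far. Initially $k$ is uniform and $y$ is uniform in $\phi_1^{-1}(\emptyset)$. An action other than $\theta_{k,h}$ adds $h$ to the mistake set. The context stays fixed, and the next tag is uniform in the fibre of $\phi_{h+1}$ over the updated set. After step $H$, with mistake set $T$, the terminal state is a reward bit of mean

$$\frac34-\frac\Delta G\sum_gU_g(T\cap I_g).\tag{19}$$

The expert is the policy $\pi_\theta(k,h,y)=\theta_{k,h}$. It is optimal, with $J^\star=3/4$. Let $\Pi$ consist of all possible $\pi_\theta$. Then $|\Pi|\le B^{GK}\le N$ and (KR) holds. All these instances have the same $\mathcal S$ and $\Pi$.

**Removing the tags.** Consider the $n$ training episodes followed by one test episode of the output. Compare this process with an ideal one in which all tags are independent and uniform, while mistake sets and rewards evolve as before.

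Condition on $\theta$ and the history, including the mistake sets. A new real tag repeats an earlier tag of the same step with probability at most $n2^H/M$. If it does not, it is uniform over the unused tags, because permuting those tags preserves the conditional law of $\phi_h$. An ideal tag repeats with probability at most $n/M$ and otherwise has the same law. The two processes are thus within total variation $(n+1)Hn2^H/M$, which can be made arbitrarily small. It suffices to prove a gap of $\Delta/4$ in the ideal process, since $1/28>1/30$.

**Information in the rewards.** In the ideal process, the record $x_t$ is generated from earlier episodes, the context $k_t$ and independent noise, by a rule that does not involve $\theta$. Given the earlier episodes and $k_t$, its pattern has a law in $\mathcal Q$. This includes gating, because $\mathcal Q_m$ contains every law on the permitted patterns.

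Fix $k$, $g$ and all parameters except $\vartheta=(\theta_{k,h})_{h\in I_g}$. Let $\mathbb P_\vartheta$ be the law of the training transcript and output. Define $\mathbb P_0$ by replacing $u_g(x,\vartheta)$ in (19), in context $k$, with its prior mean $\bar u_g(x)$. This law does not depend on $\vartheta$.

Bernoulli laws with means $a,b\in[\frac14,\frac34]$ have relative entropy at most $\frac{16}3(a-b)^2$. The chain rule and (b) give

$$\begin{aligned}\mathbb E_\vartheta\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\vartheta)&\le\frac{16\Delta^2}{3G^2}\sum_{t=1}^n\mathbb E_0\big[\mathbf 1\{k_t=k\}\operatorname{Var}_\vartheta u_g(x_t,\vartheta)\big]\\&\le\frac{16\Delta^2n\sigma^2}{3G^2K}\le\frac{16}{147}<\frac18.\end{aligned}$$

By Pinsker's and Jensen's inequalities, $\mathbb E_\vartheta\,d_{\mathrm{TV}}(\mathbb P_0,\mathbb P_\vartheta)\le\frac14$.

Let $x\in\mathcal A^H$ be the record of a test episode in context $k$. Under $\mathbb P_0$ it is independent of $\vartheta$, so the average of $u_g(x,\vartheta)$ is at least $\frac12$ by (a). Under $\mathbb P_\vartheta$ this average is therefore at least $\frac14$. Averaging over the remaining parameters, $k$ and $g$ in (19) gives a gap of at least $\Delta/4$. □

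### A.6 Lower bounds for designs

Let $A'>A/2$ be the largest power of two at most $A$. We use the following fact. If $v,v'$ are independent and uniform in a finite field and the $\xi_i$ are distinct elements, then the variables $v+v'\xi_i$ are uniform and pairwise independent.

*Lower bound in Theorem 6.* Since $\mathcal R\ge H\ge2$, we have $A\ge H^3\ge4H$ and $A'\ge2H$. Identify $A'$ of the actions with a field, and set $\vartheta_h=v+v'\xi_h$ for distinct $\xi_1,\dots,\xi_H$. Apply Lemma 1 with $G=1$, $B=A^2$ and the common potential $U$ of Proposition 1.

Fix a record with pattern $L$, and let $C=\{h\in L:x_h=\vartheta_h\}$. Each step lies in $C$ with probability at most $1/A'$, and $\Pr(|C|\ge2)\le\binom H2/A'^2$. If $L=[H]$, then $C$ is empty with probability at least $\frac12$, which gives (a). In general,

$$\operatorname{Var}U(L\setminus C)\le\mathbb E\big(U(L\setminus C)-U(L)\big)^2\le\frac2A\sum_{h\in L}(\nabla_hU(L))^2+\frac{2H^2}{A^2}.$$

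Averaging over any $q\in\mathcal Q$ and using $A\ge H^2\mathcal R$ gives (b) with $\sigma^2=4/(A\mathcal R)$. Now (18) implies (11). □

*Lower bound in Theorem 7(i).* Take $G=H$, $I_g=\{g\}$ and $U_g(\{g\})=1$, with $\vartheta^g$ uniform on $\mathcal A$. Condition (a) holds because $1-1/A\ge\frac12$, and (b) holds with $\sigma^2=1/A$. Use $B=A$ and $30\sqrt2<43$. □

*Lower bound in Theorem 7(ii).* Put $b:=1+\lceil\log_{A'}(H/m)\rceil$. Then

$$b\le H,\qquad b\le2\log_2(2H/m),\qquad A'H/m\le A'^{\,b}\le A^2H.$$

Form $D=\lfloor H/b\rfloor\ge H/(2b)$ disjoint blocks of $b$ consecutive steps. Take $G=1$, and let $U(T)$ be the fraction of blocks that meet $T$.

Consider the field whose size is the least power of two at least $\max\{A'^{\,b},H\}$. This size is at most $A^2H$. On block $i$, let the first $b\log_2A'$ bits of $v+v'\xi_i$ specify $\vartheta$ as a string over $A'$ fixed actions. Use a fixed action on any leftover steps. The blocks of $\vartheta$ are uniform and pairwise independent, and we may take $B=(AH)^4$.

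A block with $j\ge1$ learner steps is free of mistakes with probability at most $A'^{-j}$. This gives (a) and bounds the variance of that block's indicator by $A'^{-j}$. A block with no learner steps has variance zero. At most $m$ blocks contain both controllers, since each such block contains a switch. Pairwise independence now gives, for every permitted record,

$$\operatorname{Var}u_1(x,\vartheta)\le\frac{m/A'+DA'^{-b}}{D^2}\le\frac{2m}{A'D^2}\le\frac{16b^2m}{AH^2}.$$

Substituting this value of $\sigma^2$ into (18) proves (13). □

*Proof of Proposition 8.* Put $A_0=\lfloor A/2\rfloor$ and start from the instances of Theorem 7(i) with action set $\mathbb Z_{A_0}$. Enlarge the action set to $\mathbb Z_{A_0}\times\{0,1\}$, duplicating one action if $A$ is odd. Give each state $s$ an independent uniform shift $\psi(s)\in\mathbb Z_{A_0}$. Action $(a,0)$ has the effect of $a$, and $(a,1)$ has the effect of $a+\psi(s)$. The policies in $\Pi$ use actions $(a,0)$, while the expert plays $(\theta_{k,h}-\psi(s),1)$. Thus (KR) holds.

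The comparison in Lemma 1 now gives an ideal process with a fresh shift at every step. In that process, the labels are uniform and independent of $\theta$. During training, an action $(a,1)$ either equals the label and is recorded as $\star$, or is a certain mistake and is recorded by a new symbol. In both cases $u_g$ has variance zero, so (b) is unchanged. At test time there are no labels, and $(a,1)$ acts as an independent uniform action, so (a) is unchanged. The rest of the proof applies as written. □

*Proof of Theorem 9.* Take $G=1$, $B=A^H$ and $\vartheta$ uniform on $\mathcal A^H$. Put $\kappa=1-1/A\ge\frac12$, $\tau=\kappa H(z+\ell/2)^2$ and $U(T)=\mathbf 1\{|T|>\tau\}$. Given $L$, the number of mistakes is $\mathrm{Bin}(|L|,\kappa)$ for every record. Under PM at $\alpha$, it is therefore $\mathrm{Bin}(H,\kappa(1-\alpha))$.

Chernoff's bound and $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(p))\ge(\sqrt a-\sqrt p)^2$ show that the tail of $\mathrm{Bin}(H,p)$ starting at $aH$ and pointing away from the mean has probability at most $e^{-H(\sqrt a-\sqrt p)^2}$. Every permitted $\alpha$ has $|\sqrt{1-\alpha}-z-\ell/2|\ge\ell/2$. So $U(T)$ equals a constant depending only on $\alpha$, except with probability at most $e^{-\kappa H\ell^2/4}\le e^{-H\ell^2/8}$.

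The variance of an indicator is at most the probability of either of its values. Averaging over $L$ and then $\alpha$ gives (b) with $\sigma^2=e^{-H\ell^2/8}$. At $\alpha=0$, we have $U(T)=1$ with probability at least $1-e^{-1}$, which gives (a). The claim follows from (18) and $\log N\ge\log B$. □

### A.7 Unknown rewards

*Proof of Corollary 10.* We add a reward player, following Syed & Schapire (2007). In iteration $t$ it holds a distribution $\mu_t$ on $\mathcal F$. Run one episode of the algorithm with design $q_{\nu^\circ}$ and reward $\sum_f\mu_t(f)f$. Also collect an expert trajectory $\tau_t^\star$ and a trajectory $\tau_t$ of $\hat\pi_t$. Update $\mu_t$ by exponential weights on the gains $g_t(f)=f(\tau_t^\star)-f(\tau_t)\in[-1,1]$. The standard regret bound (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2), rescaled to this range, is

$$\max_f\sum_tg_t(f)\le\sum_t\sum_f\mu_t(f)g_t(f)+\sqrt{2n\log|\mathcal F|}.$$

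By Theorem 4 with varying rewards, and the calculation for Theorem 7(i), the double sum has expectation at most $6\sqrt{nAH\log N}$.

The conditional mean of $g_t(f)$ is $\bar g_t(f)=\mathbb E^\star f-\mathbb E^{\hat\pi_t}f$. By Hoeffding's lemma, each $\sum_t(\bar g_t(f)-g_t(f))$ is sub-Gaussian with variance proxy $n$. The maximum of these sums over $\mathcal F$ thus has expectation at most $\sqrt{2n\log|\mathcal F|}$. Let $\bar\pi$ choose one of $\hat\pi_1,\dots,\hat\pi_n$ uniformly at the start of each episode. Adding the bounds and dividing by $n$ proves (14). □
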